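# Topological Permission for Diagnostic Tests

Claude

*Autonomous unpublished manuscript*

**Realizable Access Rules, Sharp Height, and Sharp Size**

## Abstract

In the cumulative-order model of diagnosis, each Boolean test deletes relations from a finite poset. The test is permitted when the resulting inclusion of order complexes is a homotopy equivalence. We determine which access rules this mechanism can produce when the poset and its test values may be chosen freely. They are exactly the rules in which every one-test step between two reachable test sets is permitted.

Every such rule on $m$ tests has a realization of height at most $m+1$ with at most $(2+o(1))2^{m/2}$ states. Both bounds are sharp. An explicit rule requires height $m+1$, and almost all of these rules require $(2-o(1))2^{m/2}$ states. For a rule closed under subsets whose largest minimal forbidden set has size $s$, the least height is exactly $\min\{s+1,4\}$.

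Permission is decidable in polynomial time up to height three. At height four, permission and reliable diagnosis are undecidable even with one test. A four-element chain exhibits the gap between reliable finite policies and one consistent ongoing policy, so this gap occurs topologically at the smallest possible size.

**Status.** All arguments are given in the text or rest on stated published results. None relies on computation.

## 1 Structural permission and arbitrary interlocks

Suppose a device accepts either of two probes but never both. An interlock could enforce this restriction by recording which probe came first. The restriction could also have a structural cause: each probe removes part of a space, either removal is harmless, and the two together open a hole. One might hope that restrictions of the second kind have special properties that make diagnosis easier.

The draft *Causal Self-Diagnosis with Noisy Tests* [3] uses both kinds. Its structural rule, taken from [15], is homotopy admissibility of a thinned order. Its oracle theorem holds for general access rules. Its four-state latch, which separates reliable finite diagnosis from consistent ongoing diagnosis, is given only as an interlock. Sections 5.3 and 6.3 of that draft leave a topological realization open.

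We solve the realization problem for all rules. The only obstruction is dependence on the order of execution. The main work is to find the height and number of states that a realization needs. Height separates two restrictions that look alike. Forbidding a nonempty proper set $S$ of tests, together with all its supersets, needs height at most four. Forbidding $S$ alone needs height $|S|+2$.

## 2 Earlier work and scope of the contribution

The diagnostic model, the latch, and the absence of a consistency gap on three states are due to [3]. That draft also gives a diamond on which two individually legal tests exclude each other. We use [15] only as it is described there. Kazeminajafabadi and coauthors [9] study identification with irreversible probes, taking the access automaton as given.

Russold [12] encodes the satisfying assignments of a formula in the homology of one poset, using ordinal sums and poset mapping cones. We use those operations too. Here one poset must behave correctly under each of $2^m$ thinnings.

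Our size bounds follow the pattern of Shannon's counting argument [13] and Lupanov's splitting of a truth table into rows and columns. The scale $2^{m/2}$ is familiar from node counts of nondeterministic branching programs; see [1]. The constant in our lower bound comes from the Kleitman–Rothschild enumeration of posets [10]. The sparse covering family in that proof is an asymmetric covering code [4]. The contribution is a homotopy construction that attains the constant at optimal worst-case height.

Lemma 5.2 is a relative form of the Mayer–Vietoris proof of Helly's topological theorem [8, 5]. It controls homology only, and Theorem 5.4 shows that its direct homotopy analogue fails. Our height lower bounds need an additional fact about Boolean thinning, Lemma 5.1, to control the fundamental group.

The acyclic complex used below is classical [7, Example 2.38]. Contractibility is known to be undecidable for complexes of dimension five, while [14] records dimensions two and three as open. Our decision problem concerns inclusions and does not settle those cases. Its undecidable side is an application of the Adian–Rabin construction [11].

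## 3 A realization contract

Let $\mathcal E$ be a set of $m\ge1$ tests. An *access rule* is a predicate $A(J,e)$, where $J\subseteq\mathcal E$ is the set of tests already executed. Repeats are always permitted. A set is *reachable* if some legal sequence executes exactly its members.

**Definition 3.1.** A rule is *path independent* if $A(J,e)=1$ whenever both $J$ and $J\cup\{e\}$ are reachable.

We identify rules with the same legal sequences. A path-independent rule is then determined by its family $\mathcal F$ of reachable sets. The possible families are exactly the *accessible* ones: they contain $\varnothing$, and each nonempty member $J$ has some $J\setminus\{e\}$, $e\in J$, in the family.

A *tested poset* is a finite nonempty poset $P$ with functions $q_e:P\to\{0,1\}$ for $e\in\mathcal E$. The *signature* of $u$ is $\sigma(u)=\{e:q_e(u)=1\}$. Executing $J$ leaves the order $P_J$ on the same elements, where

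$$u\le_J v\iff u\le v\ \text{ and }\ \sigma(u)\cap J\subseteq\sigma(v). \tag{1}$$

Write $\Delta_J=\Delta(P_J)$ for its complex of chains. For nonempty $J$ we have $\Delta_J=\bigcap_{e\in J}\Delta_{\{e\}}$. The *height* of $P$ is the largest number of elements in a chain, which is $\dim\Delta_\varnothing+1$.

**Definition 3.2.** The rule *realized* by $P$ permits $e$ at $J$ when $\Delta_{J\cup\{e\}}\hookrightarrow\Delta_J$ is a homotopy equivalence. A set $J$ is *good* when $\Delta_J\hookrightarrow\Delta_\varnothing$ is a homotopy equivalence. The family of good sets is $\mathcal G(P)$.

**Lemma 3.3 (Good sets).** *At a good set $J$, test $e$ is permitted exactly when $J\cup\{e\}$ is good. Hence reachable sets are good and the realized rule is path independent. If $\mathcal G(P)$ is accessible, it is the reachable family.*

*Proof.* Apply the two-out-of-three property to $\Delta_{J\cup\{e\}}\subseteq\Delta_J\subseteq\Delta_\varnothing$, and induct on $|J|$. □

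Components are thinned separately, so

$$\mathcal G(P\sqcup P')=\mathcal G(P)\cap\mathcal G(P'). \tag{2}$$

We use the following standard facts [2]. The ordinal sum $L+L'$, which places all of $L$ below all of $L'$, has the join $\Delta(L)*\Delta(L')$ as its order complex. A join with a contractible factor is contractible. Deleting a vertex with contractible link preserves homotopy type. So does an order-preserving retraction that moves every element weakly upward, or every element weakly downward. By a *homotopy sphere* we mean a complex homotopy equivalent to $S^j$ for some $j\ge0$. Joins and suspensions of these are again homotopy spheres.

For diagnostic statements, one hidden state $h$ is fixed throughout. Each reading of $e$ is $q_e(h)$, flipped independently with known probability $0<\varepsilon<1/2$. In a cumulative-order model the hidden states are the elements of $P$. Policies may use private coins.

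A label is *reliably acquirable* if bounded legal policies achieve arbitrarily small maximum error. It is *consistently acquirable* if one legal policy, reading at most one test and reporting at each time, has error tending to zero in every state.

## 4 What homotopy permits

### 4.1 The latch on a chain

**Example 4.1 (A smallest topological consistency gap).** Order the states $(b,c)$ as $00<01<11<10$, and take $c$ as the label. In this coordinate order supply

$$g=0011,\qquad e_0=1011,\qquad e_1=0010.$$

Test $g$ deletes nothing. Test $e_0$ deletes only $00<01$, and $e_1$ deletes only $11<10$. Either deletion leaves a cone. Together they leave $\{00,01\}+\{11,10\}$, whose complex is a circle. Thus $g$ is always available, and each of $e_0,e_1$ permanently blocks the other.

This is the latch of [3, Section 5.3] with the two output symbols of $e_0$ exchanged, and the argument there applies. Test $g$ reads $b$, test $e_b$ determines $c$, and $e_{1-b}$ does not depend on $c$. Majority decoding of $g$ and then $e_b$ acquires $c$ reliably.

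A consistent policy would have to select some $e_i$ at a finite time with positive probability, having read only $g$. That event also has positive probability when $b=1-i$. On it, the two values of $c$ remain indistinguishable forever, so their errors cannot both vanish.

By [3, Proposition 6.3], reliable acquirability implies consistent acquirability on at most three states. Four states are therefore minimal for homotopy admissibility as well.

### 4.2 Excluding one set

For a tested poset $L$ and sets $J,a\subseteq\mathcal E$, let

$$L[J,a]=\{u\in L:\sigma(u)\cap J\subseteq a\},$$

ordered by $\le_J$. If a new element of signature $a$ is placed above $L$, this is the part that stays below it after $J$.

For $S\subseteq T\subseteq\mathcal E$, the *detector* $M(S,T)$ consists of an antichain $\{p,p'\}$ below a chain $\{c_e:e\in S\}$. Its signatures are

$$\sigma(p)=\varnothing,\qquad \sigma(p')=T\setminus S,\qquad \sigma(c_e)=\{e\}.$$

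It satisfies

$$\Delta\bigl(M(S,T)[J,\varnothing]\bigr)\ \text{is}\ \begin{cases}S^0,&J\cap T=S,\\ \text{a cone},&\text{otherwise.}\end{cases} \tag{3}$$

Indeed, any surviving $c_e$ is a cone point. If none survives, then $S\subseteq J$, and $p'$ survives beside $p$ exactly when $J\cap T=S$.

**Lemma 4.2 (Two exclusions).** *Let $\varnothing\ne S\subseteq\mathcal E$.*

*(a) A tested poset of height $|S|+2$ with $|S|+4$ elements has good family $2^{\mathcal E}\setminus\{S\}$.*

*(b) A tested poset of height $|S|+1$ with $|S|+2$ elements has good family $\{J:S\not\subseteq J\}$.*

*Proof.* For (a), place an antichain $\{v,t\}$ above $M=M(S,\mathcal E)$, with $\sigma(v)=\varnothing$ and $\sigma(t)=\mathcal E$. For every $J$, deleting $v$ from $\Delta_J$ leaves a cone with apex $t$. Collapsing that cone shows that $\Delta_J$ is homotopy equivalent to the suspension of $\Delta(M[J,\varnothing])$. By (3), this is a circle for $J=S$ and is contractible otherwise, including for $J=\varnothing$.

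For (b), omit $p$ and $p'$. If $S\not\subseteq J$, the link of $v$ is a nonempty simplex and $\Delta_J$ is contractible. If $S\subseteq J$, then $v$ is isolated. □

**Theorem 4.3 (Realizable rules).** *Every family $\mathcal G\subseteq2^{\mathcal E}$ containing $\varnothing$ is the good family of a tested poset of height at most $m+1$. A rule is realizable if and only if it is path independent.*

*Proof.* Start with one point and add a component for each $S\notin\mathcal G$. Use Lemma 4.2(a) when $S\ne\mathcal E$ and Lemma 4.2(b) when $S=\mathcal E$. Apply (2) and Lemma 3.3. □

**Corollary 4.4 (Transfer of diagnostic models).** *A finite Boolean model on $H$ with a path-independent rule extends to a cumulative-order model with the same legal sequences and the same observation laws on $H$. With one further test and one new label for the added states, the extension preserves both reliable and consistent acquirability, and their failure.*

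*Proof.* Take the disjoint union of the antichain $H$, with its given test values, and a poset $P$ realizing the rule. Equation (2) gives the first assertion.

Give all of $P$ the new label, and add the indicator of $P$ as a test. It deletes no relation, so it is always legal and changes no other permission. A policy for $H$ extends by interleaving indicator readings and reporting the new label when their majority is one. Conversely, under states in $H$ those readings can be simulated by private coins. Every policy for the extension therefore gives a policy for $H$ with the same errors there. □

## 5 Height: temporary and permanent exclusion

### 5.1 What one Boolean test can remove

Let one test thin a poset $Q$ to $Q'$. Call a simplex of $\Delta(Q)$ *lost* if it is not in $\Delta(Q')$. Read upward, a lost edge has test word $10$. A lost triangle has word $010$ or $101$, with one lost edge, or word $100$ or $110$, with two. No triangle loses all three edges.

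Form a multigraph $\Gamma$ whose nodes are the lost edges and one extra root. Each lost triangle gives an arc. The arc joins its two lost edges, or joins its only lost edge to the root.

**Lemma 5.1 (One-test structure).**

*(a) If $H_1(\Delta(Q),\Delta(Q');\mathbb F_2)=0$, the inclusion is surjective on fundamental groups at every base vertex.*

*(b) If $Q$ has height at most three, the following are equivalent: the inclusion is a homotopy equivalence; $H_*(\Delta(Q),\Delta(Q');\mathbb F_2)=0$; and $\Gamma$ is a tree.*

*Proof.* There are no relative vertices. The relative boundary map from triangles to edges is the incidence matrix of $\Gamma$ with the root row removed. Hence relative $H_1$ vanishes exactly when $\Gamma$ is connected.

Suppose it is connected. We show, by induction on distance from the root, that each lost edge is homotopic relative to its endpoints to a path in $\Delta(Q')$. Take the triangle that gives the first arc of a shortest path to the root, and push the edge across it. Each of the other two sides is retained or is closer to the root. This completes the induction. Every edge loop can now be pushed into $\Delta(Q')$, proving (a).

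At height at most three, relative $H_2$ is the cycle space of $\Gamma$ and all higher groups vanish. Relative homology therefore vanishes exactly when $\Gamma$ is a tree. In that case a nonroot leaf is a lost edge lying in exactly one triangle. Collapse this pair and repeat until only the root remains. This collapses $\Delta(Q)$ onto $\Delta(Q')$. Conversely, a homotopy equivalence has zero relative homology. □

**Lemma 5.2 (Relative Helly bound).** *Let $K_1,\dots,K_s$, $s\ge1$, be subcomplexes of a possibly infinite complex $K$ of dimension at most $d$. Put $K_I=\bigcap_{j\in I}K_j$ and $K_\varnothing=K$, and fix a coefficient group. If $H_*(K,K_I)=0$ for every proper $I\subset[s]$, then $H_i(K,K_{[s]})=0$ for $i>d-s+1$.*

*Proof.* The case $s=1$ is the dimension bound. For $s\ge2$, put $K'=K_{s-1}\cup K_s$. If $I\subseteq[s-2]$, then $K_I\cap K'$ is the union of $K_{I\cup\{s-1\}}$ and $K_{I\cup\{s\}}$. Both have zero relative homology in $K$. The relative Mayer–Vietoris sequence gives, for all integers $i$,

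$$H_{i+1}(K,K_I\cap K')\cong H_i(K,K_{I\cup\{s-1,s\}}).$$

The right side vanishes for $I\ne[s-2]$. Thus the $s-1$ subcomplexes $K_1,\dots,K_{s-2},K'$ satisfy the hypothesis. For $I=[s-2]$, induction makes the left side vanish when $i+1>d-s+2$. □

### 5.2 Forbidding a set but not its supersets

**Theorem 5.3 (Exact height of one exclusion).** *For $\varnothing\ne S\subsetneq\mathcal E$, the least height realizing the rule with reachable family $2^{\mathcal E}\setminus\{S\}$ is $|S|+2$. Consequently, for every $m\ge1$, some realizable rule on $m$ tests requires height $m+1$, regardless of the number of states.*

*Proof.* The family is accessible, and Lemma 4.2(a) gives the upper bound.

Suppose a realization has height at most $|S|+1$, and choose $f\notin S$. By Lemma 3.3, $S\cup\{f\}$ and all proper subsets of $S$ are good, while $S$ is not. By (2), pass to a connected component with these same properties. Put

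$$Y'=\Delta_{S\cup\{f\}}\ \subseteq\ Y=\Delta_S\ \subseteq\ X=\Delta_\varnothing.$$

The complex $Y'$ is connected and contains every vertex, so $Y$ is connected.

Since $\dim X\le|S|$, Lemma 5.2 applied to the complexes $\Delta_{\{e\}}$, $e\in S$, gives $H_2(X,Y;\mathbb F_2)=0$. The exact sequence

$$H_2(X,Y;\mathbb F_2)\to H_1(Y,Y';\mathbb F_2)\to H_1(X,Y';\mathbb F_2)=0$$

shows that its middle term vanishes. A single test takes $Y$ to $Y'$, so Lemma 5.1(a) makes $\pi_1Y'\to\pi_1Y$ surjective. The composite $\pi_1Y'\to\pi_1Y\to\pi_1X$ is bijective. Both maps are therefore bijective.

Let $\widetilde X$ be the universal cover of $X$, and use tildes for preimages. Then $\widetilde Y$ is the universal cover of $Y$. For proper $I\subset S$, a deformation retraction of $X$ onto $\Delta_I$ lifts, so $H_*(\widetilde X,\widetilde\Delta_I;\mathbb Z)=0$. A second application of Lemma 5.2 gives

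$$H_i(\widetilde X,\widetilde Y;\mathbb Z)=0\qquad(i\ge2).$$

The groups for $i\le1$ vanish because both spaces are simply connected.

A homology equivalence of simply connected complexes is a homotopy equivalence [7, Corollary 4.33]. Hence $Y\hookrightarrow X$ induces isomorphisms on all homotopy groups. By Whitehead's theorem $S$ is good, a contradiction.

For the last assertion take $|S|=m-1$ when $m\ge2$. When $m=1$, forbidding the only test requires height two, since an antichain permits every test. □

### 5.3 Permanent exclusions

Call a path-independent rule *hereditary* if its reachable family is closed under subsets.

Let $Z$ be a triangulation of the presentation complex of

$$\Lambda=\langle x,y\mid x^5y^{-3},\ y^3(xy)^{-2}\rangle. \tag{4}$$

It is two-dimensional and integrally acyclic, and $\pi_1Z=\Lambda\ne1$ [7, Example 2.38]. Its suspension is simply connected and acyclic, hence contractible. Fix a vertex $z_0$ of $Z$.

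**Theorem 5.4 (Exact height of hereditary rules).** *Suppose a hereditary rule forbids some set, and let $s$ be the largest size of a minimal forbidden set. The least height of a realization is $\min\{s+1,4\}$.*

*Proof.* Suppose a realization has height at most $\min\{s,3\}$. Take a minimal forbidden set $S$ of size $s$. All its proper subsets are good, and $\dim\Delta_\varnothing\le s-1$. Lemma 5.2 gives $H_i(\Delta_\varnothing,\Delta_S;\mathbb F_2)=0$ for $i>0$. Degree zero also vanishes, since no vertex is removed.

For $e\in S$, goodness of $S\setminus\{e\}$ now gives $H_*(\Delta_{S\setminus\{e\}},\Delta_S;\mathbb F_2)=0$. By Lemma 5.1(b), $e$ is permitted at $S\setminus\{e\}$. This contradicts the choice of $S$.

For the upper bound, (2) reduces the problem to producing the good family $\{J:S\not\subseteq J\}$ for each minimal forbidden $S$. Lemma 4.2(b) does so at height at most $s+1$.

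To obtain height four, place an antichain $\{c_e:e\in S\}$ above the poset of nonempty faces of $Z$. Set $\sigma(z_0)=\varnothing$ and $\sigma(c_e)=\mathcal E\setminus\{e\}$. Give all other faces signature $\mathcal E$. Test $e\in S$ detaches $c_e$ from every face except $z_0$, and tests outside $S$ delete nothing.

Up to subdivision and pendant edges, $\Delta_J$ is thus the join of $Z$ with $j=|S\setminus J|$ isolated points. For $j\ge1$ it is homotopy equivalent to a wedge of $j-1$ suspensions of $Z$, and is contractible. For $j=0$ it is $Z$, which is not contractible. □

Among hereditary rules, height three therefore realizes exactly those given by forbidden tests and forbidden pairs. The recovery-task rules of [3] are hereditary by its Proposition 11.1. Each is therefore the homotopy rule of some, generally different, poset of height at most four.

## 6 Size: the sharp number of states

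The proof of Theorem 4.3 can use order $m2^m$ states. The construction below represents almost every excluded set by one relation.

**Theorem 6.1 (Sharp size at optimal height).**

*(a) Every family $\mathcal G\subseteq2^{\mathcal E}$ containing $\varnothing$ is the good family of a tested poset of height at most $m+1$ with at most $(2+o(1))2^{m/2}$ elements. The error term depends only on $m$.*

*(b) Fix $0<\eta<2$. The proportion of path-independent rules realizable with at most $(2-\eta)2^{m/2}$ elements, at any height, tends to zero as $m\to\infty$.*

### 6.1 The lower bound

*Proof of (b).* We first find a family $\mathcal K$ of size $o(2^m)$ that contains some $J\setminus\{e\}$, $e\in J$, for every nonempty $J$. Select each subset of $\mathcal E$ independently with probability $\theta=m^{-1/2}$. Then add one set for each $J$ whose requirement is unmet. The expected size is at most

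$$\theta2^m+\sum_J(1-\theta)^{|J|}=\theta2^m+(2-\theta)^m=o(2^m).$$

Every family containing $\mathcal K$ is accessible. There are therefore $2^{(1-o(1))2^m}$ path-independent rules.

The number of partial orders on $n$ labelled elements is $2^{n^2/4+o(n^2)}$ [10]. Each admits $2^{mn}$ assignments of test values. Adding isolated elements does not change a rule, so it suffices to count tested posets with $n=\lfloor(2-\eta)2^{m/2}\rfloor$ elements. Their number is

$$2^{((1-\eta/2)^2+o(1))2^m},$$

a vanishing proportion of the number of rules. □

### 6.2 Addresses and shared selectors

Theorem 4.3 covers bounded $m$, so assume $m$ is large. Put $k=\lfloor\sqrt m\rfloor$. Choose $r\in\{\lfloor\log_2m\rfloor,\lfloor\log_2m\rfloor+1\}$ with the parity of $m$, and partition

$$\mathcal E=E_0\sqcup E_1\sqcup E_2,\qquad |E_0|=r,\quad |E_1|=|E_2|.$$

For $i=1,2$, fix $k$ disjoint pairs in $E_i$, with union $F_i$. Also fix an injection $(\rho_1,\rho_2)$ from $2^{E_0}$ into a square grid of side $\lceil2^{r/2}\rceil$. The block $E_0$ serves to balance the two sides when $m$ is odd.

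The *$i$-address* of $J$ is

$$\alpha_i(J)=\bigl(J\cap E_i,\ \rho_i(J\cap E_0)\bigr).$$

The two addresses determine $J$. An address $\alpha=\alpha_i(J)$ has *key* $a(\alpha)=J\cap F_i$. Its *type* $\tau$ records $J\cap(E_i\setminus F_i)$, the value $\rho_i(J\cap E_0)$, and the number of elements of $J$ in each of the $k$ pairs. Put $|\tau|=|J\cap(E_i\setminus F_i)|$.

Each side has at most $N$ addresses and at most $(3/4)^kN$ types, where

$$N=2^{(m-r)/2}\lceil2^{r/2}\rceil=(1+o(1))2^{m/2}. \tag{5}$$

All addresses of one type can be recognized by the same small poset.

**Lemma 6.2 (Shared selector).** *For each type $\tau$ on side $i$ there is a tested poset $L_\tau$ with $O(m^2)$ elements, height at most $|\tau|+O(\sqrt m)$, and signatures contained in $E_0\cup E_i$, with the following property. For every address $\alpha$ of type $\tau$ and every $J$, the complex $\Delta(L_\tau[J,a(\alpha)])$ is a homotopy sphere if $\alpha_i(J)=\alpha$, and is contractible otherwise.*

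*Proof.* Put $T=E_0\cup(E_i\setminus F_i)$. Let $\mathcal S$ consist of the sets $J\cap T$ for which $\alpha_i(J)$ has type $\tau$. It has at most $2^r\le2m$ members, each of size at most $|\tau|+r$. Writing $a=a(\alpha)$,

$$\alpha_i(J)=\alpha\iff J\cap T\in\mathcal S\ \text{ and }\ J\cap F_i=a. \tag{6}$$

We build one factor for each condition.

Let $D$ consist of the detectors $M(S,T)$, $S\in\mathcal S$, with their minimal elements $p$ identified. Its signatures avoid $F_i$, so $D[J,a]=D[J,\varnothing]$. The complex of this poset is a wedge of the complexes in (3). It is homotopy equivalent to $S^0$ if $J\cap T\in\mathcal S$, and is contractible otherwise.

For the second condition, partition $F_i$ according to the pair counts in $\tau$. A pair with count two gives two singleton blocks. A pair with count one gives one block. Call these blocks $B_1,\dots,B_s$, and let $B_0$ be the possibly empty union of the pairs with count zero. The key of every address of type $\tau$ avoids $B_0$ and meets each other block exactly once.

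Let $C$ be the ordinal sum of levels $\{x_l,y_l\}$, $0\le l\le s$. Level zero is an antichain, and $x_l<y_l$ for $l\ge1$. Assign

$$\sigma(y_l)=\bigcup_{j<l}B_j,\qquad \sigma(x_l)=\bigcup_{j\le l}B_j.$$

Relations between different levels always survive. The relation $x_l<y_l$ is deleted exactly when $J$ meets $B_l$.

If $J\cap F_i\not\subseteq a$, take the least $l$ such that $J\setminus a$ meets $B_l$. Then $C[J,a]$ consists of the earlier levels and $y_l$. It has greatest element $y_l$, so its complex is contractible.

If $J\cap F_i\subseteq a$, all elements survive. When $J\cap F_i=a$, every level is a two-point antichain and the complex is a sphere. Otherwise some level is still a chain, and the join is contractible.

Set $L_\tau=D+C$. Elements of $D[J,a]$ have signatures disjoint from $J$, so they stay below all of $C$. Thus $L_\tau[J,a]=D[J,a]+C[J,a]$, and (6) gives the stated homotopy types. There are at most $2m(m+2)+4k+2$ elements, and the height is at most $|\tau|+r+4k+2$. □

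### 6.3 One relation for each excluded set

*Proof of Theorem 6.1(a).* The binary entropy of $0.1$ is below $0.47$, so at most $2^{0.47m}$ sets have more than $0.9m$ elements. Exclude the nonmembers of $\mathcal G$ among them by separate components, as in Theorem 4.3. These components have height at most $m+1$ and total size at most $(m+4)2^{0.47m}=o(2^{m/2})$.

Let $\mathcal B$ be the family of remaining nonmembers. By (2), it suffices to construct $P$ with $\mathcal G(P)=2^{\mathcal E}\setminus\mathcal B$.

*The two halves.* For each type $\tau$, call the product poset $L_\tau\times\{0<1\}$ its *core*. Both copies of $u$ have signature $\sigma(u)$. For each address $\alpha$ of that type, add an element $v_\alpha$ of signature $a(\alpha)$, lying above exactly $L_\tau\times\{0\}$. Call the result $Q_\tau$.

Form $Q^i$ from the disjoint union of the $Q_\tau$ on side $i$. Add one element $o_i$ of empty signature, lying below exactly the elements $(u,1)$. We have the following property.

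> $(\ast)$ For every $J$, the suborder of $(Q^i)_J$ on $o_i$ and any collection of cores has contractible complex.

Indeed, $(u,j)\mapsto(u,1)$, with $o_i$ fixed, is an upward retraction. Its image has least element $o_i$.

The lower half of $P$ is $Q^1$. The upper half is $Q^2$ with its order reversed and all signatures complemented. By (1), this operation reverses each thinned order, so $(\ast)$ and the homotopy types in Lemma 6.2 carry over. Write $w_\beta$ for the address elements of the upper half.

*Relations between the halves.* Call types $\tau,\tau'$ *linked* if they are the types of $\alpha_1(S),\alpha_2(S)$ for some $S\in\mathcal B$. Add these relations.

1. Put $o_1$ below the whole upper half, and $o_2$ above the whole lower half.
2. For linked $\tau,\tau'$, put each element of $Q_\tau$ below each element of $Q_{\tau'}$, unless both are address elements.
3. For each $S\in\mathcal B$, put $v_{\alpha_1(S)}<w_{\alpha_2(S)}$. Call this edge $I_S$.

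Within the lower half, $o_1$ is minimal and the $v_\alpha$ are maximal. Within the upper half, $o_2$ is maximal and the $w_\beta$ are minimal. Take an added relation, and strictly lower its bottom end or strictly raise its top end within its half. The result is a relation from item 1 or 2. Hence $P$ is a poset, and so is the order $P^\circ$ obtained by omitting item 3.

Each $\sigma(v_\alpha)$ is contained in $E_1$, and every signature in the upper half contains $E_1$. All relations from $v_\alpha$ to the upper half therefore survive every $J$. Dually, so do all relations from the lower half to $w_\beta$.

*The complex $\Delta(P^\circ_J)$ is always contractible.* In $P^\circ_J$, the elements above $v_\alpha$ are $o_2$ and a collection of upper cores. By $(\ast)$, the link of $v_\alpha$ has a contractible join factor. The same holds for each $w_\beta$. Address elements are pairwise incomparable in $P^\circ$, so all can be deleted without changing homotopy type.

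On what remains, send $(u,j)$ to $(u,1)$ in the lower cores and fix everything else. The two copies of $u$ have the same signature and the same relations to the upper half. This map is therefore an order-preserving upward retraction. Its image has least element $o_1$.

*The effect of item 3.* A chain contains at most one edge $I_S$, and no element lies between the ends of that edge. Put $\alpha=\alpha_1(S)$ and $\beta=\alpha_2(S)$, with types $\tau,\tau'$. The link of $I_S$ in $\Delta_J$ is

$$K_S=\Delta(L_\tau[J,a(\alpha)])*\Delta(L_{\tau'}[J,a(\beta)]).$$

The two addresses determine a set. By Lemma 6.2, $K_S$ is therefore a homotopy sphere when $J=S$ and is contractible otherwise. Collapsing the contractible subcomplex $\Delta(P^\circ_J)$ gives

$$\Delta_J\simeq\bigvee_{S\in\mathcal B}(I_S*K_S)/(\partial I_S*K_S)\simeq\bigvee_{S\in\mathcal B}\Sigma^2K_S.$$

Thus $\Delta_J$ is a homotopy sphere for $J\in\mathcal B$ and is contractible for all other $J$. Since $\varnothing\notin\mathcal B$, the good family is as required.

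*Size and height.* There are at most $2N$ address elements. The cores have $O(m^2(3/4)^kN)=o(N)$ elements in total. By (5), $|P|\le(2+o(1))2^{m/2}$.

A chain meets at most one $Q_\tau$ in each half, in at most $|\tau|+O(\sqrt m)$ elements. If it meets one in both halves, their types are linked by some $S\in\mathcal B$, so $|\tau|+|\tau'|\le|S|\le0.9m$. A single type has $|\tau|\le m/2$. The height is therefore at most $0.9m+O(\sqrt m)$, which is below $m+1$ for large $m$. □

## 7 Where permission stops being computable

Theorem 5.2 of [3] decides reliable acquirability by a finite recursion, provided that the permission predicate is supplied. The next result gives the exact height up to which that predicate can be computed.

We use the Adian–Rabin construction in the following form [11, Lemma 3.6]. From a finite presentation of a group $G$ and a word $w$, one can compute a finite presentation of a group $G_w$ by adding generators and relations. If $w=1$ in $G$, then $G_w$ is trivial. Otherwise the natural map $G\to G_w$ is injective.

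**Theorem 7.1 (Decidability threshold).** *For explicitly given tested posets of height at most three, permission is decidable in polynomial time and reliable acquirability is decidable. At height four, both are undecidable, even with one test and two labels.*

*Proof.* At height at most three, construct $\Gamma$ for the step from $P_J$ to $P_{J\cup\{e\}}$ and apply Lemma 5.1(b). The recursion of [3] then decides acquirability.

For height four, fix a finitely presented group $G_0$ with unsolvable word problem, which exists by the Novikov–Boone theorem [11]. Put $G=\Lambda*G_0$, using (4). Given a word $w$ in $G_0$, compute a triangulation $Y$ of the presentation complex of $G_w$. It contains a triangulated copy of $Z$.

To the poset of nonempty faces of $Y$, add one element $c$ above exactly the faces of $Z$. The height is four. Let the only test $q$ be zero at $z_0$ and $c$, and one elsewhere. Up to subdivision, its inclusion is

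$$Y\cup[z_0,c]\ \hookrightarrow\ Y\cup\operatorname{Cone}(Z).$$

This is an integral homology equivalence because $Z$ is acyclic.

If $w=1$, both complexes are simply connected, so the test is permitted. If $w\ne1$, the nontrivial group $\Lambda$ embeds in the fundamental group on the left and is killed on the right. The test is then forbidden.

Take $q$ itself as the label. In the first case repetition acquires it. In the second no observation is ever available, and the maximum error is at least $1/2$. A decision procedure for either question would solve the word problem of $G_0$. □

## 8 Conclusions and open boundaries

Homotopy admissibility imposes path independence and no other restriction on legal sequences. Once added states are allowed, every Boolean diagnostic model with a path-independent rule occurs inside a cumulative-order model. The consistency gap needs no added states at all.

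Restrictions appear when height or size is bounded. Universality on $m$ tests requires height $m+1$ and asymptotically $2^{m/2+1}$ states, and one construction meets both bounds. The step from height three to height four admits all hereditary rules and makes permission undecidable.

Three questions remain open here. We have no formula for the least height of an arbitrary nonhereditary rule. We have no explicit rule requiring exponentially many states. We also do not characterize realization when the states and all their test values are prescribed and none may be added.

## A Claim ledger

| Claim | Evidence | Limitation |
|---|---|---|
| Four-state topological gap | Example 4.1 | Latch and three-state bound are from [3]; one test's outputs are exchanged. |
| Realizable means path independent | Theorem 4.3 | Poset and test values are freely chosen. |
| Height $m+1$ | Theorems 4.3 and 5.3 | Worst case over rules; exact for every $m$. |
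| Hereditary height $\min\{s+1,4\}$ | Theorem 5.4 | No optimal size is claimed at this height. |
| Size $(2+o(1))2^{m/2}$ | Theorem 6.1 | Asymptotic; the lower bound is by counting. |
| Decidability threshold | Theorem 7.1 | Polynomial time concerns permission only. |

The term *accessible* is borrowed from greedoid theory [6].
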